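# Linear Settling Times and the Limits of Tuning for a Class of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how long a mechanical system under PID passivity-based control (PID-PBC) may need to recover from an error of size $R$. We consider closed loops on $\mathbb R^n$ with bounded inertia and Coriolis coefficients, a strongly convex potential with bounded Hessian, and bounded, uniformly positive damping. Global exponential stability would give a settling time $O(\log R)$. For every $n\ge2$, we construct one inertia matrix, arbitrarily close to a constant, whose worst-case settling time has order $R$ for every tuning in this class. Periodic inertia matrices with this property exist for any bounded range of derivative gains. We prove a matching upper bound with an optimal constant. Moreover, we find the exact exponent for damping that grows as a power of the speed: the best is $1/2$, attained by quadratic damping. Finally, we show that a planar vehicle with explicit gains needs linear time from an open set of initial conditions.

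## I. Introduction

Passivity-based control stabilizes a mechanical system by shaping its energy and injecting damping [1]. In PID-PBC [2], the three gains add a damper, a spring and a mass to the plant. Global asymptotic stability then follows without cancelling the Coriolis forces. In this work, we study what leaving these forces in place costs in convergence time.

Convergence rates are usually obtained by adding a cross term to the energy, which yields exponential estimates on bounded sets [3]. Normalizing the cross term gives global strict Lyapunov functions [4], [5], but no uniform exponential rate. Global exponential stability (GES) is achieved in [6], [7] by controllers that use the inertia matrix. Chan-Zheng, Borja, Monshizadeh and Scherpen [8] state that PID-PBC itself is GES when the shaped potential is strongly convex, the inertia is bounded and the damping is positive definite. They derive tuning guidelines from their rate, and the statement is extended in [9].

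The closest negative results that we know are due to Zhao, Zhu and Guo. In [10], they design an inertia matrix for which no classical PID controller with scalar gains achieves global regulation. That controller integrates the position error, whereas PID-PBC is globally asymptotically stable on the class considered here. In [11, Prop. 2.6], they show that classical PID is not GES for a scalar plant with a cubic spring, because of a velocity overshoot. To our knowledge, no polynomial lower bound on the settling time was known for PID-PBC with bounded inertia.

In this paper, we obtain such a bound by treating the control force as a small perturbation of a fast geodesic motion. This viewpoint comes from the study of energy growth in Hamiltonian systems [12], [13], and the richness of geodesic flows with contractible closed geodesics is known from [14]. Here, we use a back-and-forth geodesic motion to keep the kinetic energy, and hence the dissipation, far below the stored energy.

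The *main contributions* of this work, under Assumptions 1–3 below, are

(i) An upper bound on the settling time from errors of size $R$. For viscous damping it is linear in $R$, with a constant that is optimal for $n\ge2$.

(ii) For $n\ge2$, a single plant on which every tuning attains the order of this bound. Hence, the global statements of [8], [9] fail, and no condition on the gains repairs them.

(iii) The exact worst-case exponent for every power-law damping of order at least one.

(iv) An explicit vehicle model and gains for which linear settling occurs from an open set of initial conditions.

Section II introduces the class and proves the upper bound. Section III proves the lower bound, and Section IV draws the consequences for tuning. Section V treats the vehicle, and Section VI concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced norms, and $\|v\|_N^2:=v^\top Nv$. The largest supremum norm of the derivatives of order at most $\ell$ is $\|\cdot\|_{C^\ell}$. We split $x\in\mathbb R^n$ as $(x_1,x_\perp)$, and $e_1$ is the first basis vector. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Inertia matrices and potentials are of class $C^2$.

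**Caveat:** the positive constants $c$ and $C$ may change from line to line. They never depend on $R$ or on the trajectory.

## II. Settling time of a class of mechanical systems

Consider the port-Hamiltonian system
$$\dot q=\nabla_p\mathbb H,\qquad \dot p=-\nabla_q\mathbb H-\mathbb D\nabla_p\mathbb H+Gu,\qquad y=G^\top\dot q,$$
where $q,p\in\mathbb R^n$, $\mathbb H=\frac12p^\top M^{-1}(q)p+\mathbb U(q)$, $\mathbb D\ge0$ and $G$ is constant. The PID-PBC of [8] is
$$u=-K_Py-K_I(G^\top q+\kappa)-K_D\dot y,$$
where the constant $\kappa$ assigns the desired configuration. We place the origin at that configuration and set $v:=\dot q$. The closed loop is
$$\frac{d}{dt}\big(N(q)v\big)=\Pi(q,v)-\nabla U(q)-f(q,v),\qquad \Pi:=\tfrac12\nabla_q\big(v^\top N(q)v\big).\tag{1}$$
Here $N:=M+K$ with $K:=GK_DG^\top\ge0$, $U$ is the shaped potential, and $f=(\mathbb D+GK_PG^\top)v$. We also allow nonlinear damping forces, as follows.

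- **Assumption 1.** $\underline mI\le N(q)\le\overline mI$ and $\|\Pi(q,v)\|\le\mu\|v\|^2$, with $\underline m>0$.
- **Assumption 2.** $U(0)=0$, $\nabla U(0)=0$ and $\alpha I\le\nabla^2U\le\beta I$, with $\alpha>0$.
- **Assumption 3.** $f$ is locally Lipschitz. For some $\nu\ge1$ and $0<\underline d\le\overline d$, with $\psi(s):=\max\{s,s^\nu\}$,
$$v^\top f\ge\underline d\,\|v\|\psi(\|v\|),\qquad \|f\|\le\overline d\,\psi(\|v\|).$$

PID-PBC corresponds to $\nu=1$. Underactuated plants are included whenever their natural stiffness and damping make Assumptions 2 and 3 hold. Note that $\mu$ does not depend on the gains.

Let $\mathcal K:=\frac12\|v\|_N^2$ and $H:=\mathcal K+U$, so that $\dot H=-v^\top f$. We measure the state by $r:=\sqrt{2H/\alpha}$. This quantity is nonincreasing, satisfies $r\ge\|q\|$, and is comparable to the norm of $(q,p)$. For $R\ge1$, the *worst-case settling time* is
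$$T(R):=\sup\{t\ge0:\ \text{some solution of (1) has } r(0)\le R,\ r(t)\ge1\}.$$
GES implies $T(R)=O(\log R)$. Define
$$\gamma:=\begin{cases}(3-\nu)/2,&1\le\nu\le2,\\ 1-1/\nu,&\nu\ge2.\end{cases}\tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, $T(R)=O(R^\gamma)$. Furthermore, if $\nu=1$, then*
$$\limsup_{R\to\infty}\frac{T(R)}R\le\frac{\mu}{\underline d}.\tag{3}$$

*Proof.* We use a normalized cross term, as in [4], [5]. Fix $\delta\in(0,1)$ and define
$$a:=\overline m/\delta,\qquad w(q):=q/\sqrt{a^2+\|q\|^2},\qquad W:=w^\top Nv.$$
Then $\|w\|\le1$, $\|\nabla w\|\le1/a$ and $|W|\le Cr$.

Strong convexity gives $q^\top\nabla U\ge U+\frac\alpha2\|q\|^2\ge\sqrt{2\alpha U}\,\|q\|$. Since $(1-\|w\|)\|q\|\le a$ and $U\le\frac\beta2\|q\|^2$, it follows that
$$w^\top\nabla U\ge\sqrt{2\alpha U}-C\ge\alpha r-C\|v\|-C.$$
Differentiating $W$ along (1), we get
$$\alpha r\le-\dot W+(\mu+\delta)\|v\|^2+\overline d\,\psi(\|v\|)+C\|v\|+C.\tag{4}$$
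Moreover, $\underline d\|v\|^{\nu+1}\le-\dot H=-\alpha r\dot r$. While $1\le r\le R$, integration by parts gives
$$\Big|\int\frac{\dot W}r\,dt\Big|\le C+C\int\frac{|\dot r|}{r}\,dt\le C(1+\log R).\tag{5}$$

If $\nu=1$, then (4) yields $\alpha r\le-\dot W+(\mu+2\delta)\|v\|^2+C$. Hence, for $r$ above some constant $r_0\ge1$,
$$1-\delta\le-\frac{\dot W}{\alpha r}-\frac{\mu+2\delta}{\underline d}\,\dot r.$$
By (5), the time spent above $r_0$ is at most $\frac{\mu+2\delta}{(1-\delta)\underline d}R+O(\log R)$. The time spent in $1\le r\le r_0$ is uniformly bounded, by LaSalle's principle and compactness. Letting $\delta\to0$ proves (3).

For general $\nu$, set $\bar\nu:=\max\{2,\nu\}$. Then (4) gives $\alpha r\le-\dot W+C\|v\|^{\bar\nu}+C$. Note that $\bar\nu\le\nu+1$ and $\gamma-1=(\bar\nu-\nu-1)/\bar\nu$. Distinguishing whether or not $C\|v\|^{\bar\nu}\le\alpha r/2$, we obtain
$$C\|v\|^{\bar\nu}\le\tfrac\alpha2r+C'r^{\gamma-1}\|v\|^{\nu+1}.$$
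Thus, $\alpha/4\le-\dot W/r-Cr^{\gamma-1}\dot r$ for large $r$. Integrating as before gives $T(R)=O(R^\gamma)$. ∎

## III. Slow stabilization via PID-PBC

In this section, we show that Theorem 1 is attained. The idea, for $\nu=1$, is the following. At distance $R$ the spring force has order $R$, so a trajectory whose speed is a large multiple of $\sqrt R$ is nearly a geodesic of the inertia metric. It dissipates power of order $R$, while it stores energy of order $R^2$. It can keep this speed if it runs back and forth, descending one unit every $\sqrt R$ laps or so.

### A. An inertia matrix with U-turns

**Lemma 1.** *Let $n\ge2$ and $0<\epsilon\le0.1$. There are a point $a_0$ and a smooth function $\phi$ on $\mathbb R^n$, which is $1$-periodic in $x_1$, vanishes for $\|x_\perp\|\ge\frac12$ and satisfies $|\phi|\le\epsilon$, with the following property.*

*Set $g:=e^{2\phi}I$ and $a_j:=a_0+je_1$. For every large integer $L$ and every $j\in\mathbb Z$, there are a "closed lap" from $a_j$ to $a_j$ and a "descending lap" from $a_j$ to $a_{j-1}$. Every concatenation $\sigma$ of laps, parametrized by $g$-arclength, is smooth, and:*

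- **L1** *Each lap has $g$-length in $[L,3L]$ and lies in $\|x_\perp\|\le\frac14$.*
- **L2** *The derivatives of $\sigma$ of each positive order are bounded independently of $L$ and $\sigma$. The geodesic curvature of $\sigma$ is uniformly $O(e^{-L/2})$.*
- **L3** *Every plane containing $\sigma'(s)$ has sectional curvature at most $-\frac13$.*

*Proof.* We use two consequences of the formulas for a conformal change of metric [15, Thm. 1.159]. First, a curve with Euclidean arclength parameter and tangent $\tau$ traces a geodesic of $e^{2\phi}I$ if and only if its *defect* $\tau'-(I-\tau\tau^\top)\nabla\phi$ vanishes. Second, the plane spanned by Euclidean orthonormal vectors $\tau,\xi$ has sectional curvature at most $-e^{-2\phi}\Delta_{\tau\xi}\phi$, where
$$\Delta_{\tau\xi}\phi:=\tau^\top\nabla^2\phi\,\tau+\xi^\top\nabla^2\phi\,\xi.$$

Start with $\phi_0:=\frac12\log(1+\|x_\perp\|^2)$. The $x_1$-axis and the curves $x_2=be^{\pm x_1}$, $b\in\mathbb R$, in the $(x_1,x_2)$-plane have zero defect. On the axis, $\Delta_{\tau\xi}\phi_0\ge1$ for every plane. Fix $h\le1/16$ so small that $\phi_0\le\epsilon/2$ and $\Delta_{\tau\xi}\phi_0\ge\frac12$ whenever $\|x_\perp\|\le8h$.

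In the half-plane $x_2>0$ of the $(x_1,x_2)$-plane, use the coordinates $(\upsilon,x_2)$, where $\upsilon:=x_1-\log(x_2/h)$. The two *tails* $\upsilon=0$ and $\upsilon=\frac12$, with $0<x_2\le h$, are geodesics that approach the axis as $x_1\to-\infty$. Join them by an *arch* in $[0,\frac12]\times[h,2h]$ to form a smooth embedded curve $\mathcal C$. The curves $\pm\mathcal C+je_1$ are pairwise disjoint, and they accumulate only on the axis.

We now make the arch a geodesic. Let $b(s)$ be the defect of $\mathcal C$ for $\phi_0$, which vanishes on the tails. Let $\theta(s)\ge0$ be a smooth cutoff equal to $1$ on the arch and supported in $x_2>h/2$. Write points near $\mathcal C\cap\{x_2\ge h/2\}$ as $\mathcal C(s)+\zeta$ with $\zeta\perp\tau(s)$, and define
$$\phi_1:=\chi(\|\zeta\|/\varrho)\,\big(b(s)^\top\zeta+\Lambda\theta(s)\|\zeta\|^2\big),$$
extended by zero. On $\mathcal C$ we have $\nabla\phi_1=b$, so $\mathcal C$ has zero defect for $\phi_0+\phi_1$. The term with $\Lambda$ adds $2\Lambda\theta$ to $\Delta_{\tau\xi}$ on $\mathcal C$. Hence, for large $\Lambda$, we have $\Delta_{\tau\xi}(\phi_0+\phi_1)\ge\frac12$ along all of $\mathcal C$. Neither fact depends on $\varrho$. Set
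$$\phi(x):=\chi\Big(\frac{\|x_\perp\|}{4h}\Big)\phi_0(x)+\sum_{j\in\mathbb Z}\big[\phi_1(x-je_1)+\phi_1(-x-je_1)\big].$$
For small $\varrho$, the summands are bounded by $\epsilon/2$ and have disjoint supports in $h/4\le\|x_\perp\|\le3h$. Moreover, each support meets only one of the curves $\pm\mathcal C+je_1$. Therefore, all these curves are geodesics of $g$ that satisfy L3.

Finally, orient $\mathcal C$ and choose $a_0$ on its arch. A lap starts at $a_j$ and follows $\mathcal C+je_1$ to the left. It passes to $-\mathcal C+(j-L)e_1$ and follows that curve around its arch and back to the right. It then passes to the incoming tail of $\mathcal C+je_1$ or of $\mathcal C+(j-1)e_1$, and ends at $a_j$ or $a_{j-1}$, respectively.

Both passages are made over $|x_1-j+L/2|\le1$, by interpolating between two tails with a fixed cutoff. There, $\phi=\phi_0$ and the tails are graphs of size $O(e^{-L/2})$, together with their derivatives. This gives L2 and L3. The Euclidean length of a lap is $2L+O(1)$, which gives L1. ∎

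### B. Trajectories that descend slowly

In the next result, the position in (1) is denoted by $x$, and $U$ need not be convex. Let
$$\Omega_J:=\{x:\ J/2\le x_1\le3J,\ \|x_\perp\|\le1\}.$$

**Proposition 1.** *Let $g$ be as in Lemma 1. There are $\eta,c,J_0>0$, depending only on $g$, with the following property. Let Assumption 3 hold with $\nu<2$, and let $\vartheta\in(0,1]$. Suppose that $J\ge J_0$ is an integer, that $F\ge F_0(g,\nu,\vartheta,\underline d,\overline d)$, and that:*

- **C1** $\|N-g\|_{C^1}\le\eta$ *on* $\Omega_J$.
- **C2** $\|\nabla U\|\le F$ *on* $\Omega_J$.
- **C3** $U(a_j)-U(a_{j-1})\ge\vartheta F$ *for* $J<j\le2J$.

*Then (1) has a solution that starts at $a_{2J}$ with $\mathcal K\le F/c$ and travels to $a_J$ inside $\Omega_J$, in a time not less than*
$$c\,J\,\frac{\vartheta}{\overline d}\Big(\frac{\vartheta\underline d}{\overline d}\Big)^{1/\nu}F^{(1-\nu)/2}.\tag{6}$$

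*Proof.* Below, $\rho_0,C_1,C_2,C_3$ depend only on $g$, and not on $L$.

*Step 1: equations near a concatenation of laps.* Let $\sigma:[0,S]\to\Omega_J$ be such a concatenation, with geodesic curvature vector $k$. Choose a $g$-orthonormal normal frame $\xi_i$ with $\nabla_s\xi_i=-\langle k,\xi_i\rangle\sigma'$, and set
$$\Psi(s,z):=\exp_{\sigma(s)}\Big(\sum_{i=1}^{n-1}z_i\xi_i(s)\Big).$$
By L2, $\Psi$ is a local diffeomorphism for $\|z\|\le\rho_0$, with uniform bounds on its derivatives and on its inverse Jacobian. We do not need it to be injective.

Give $s$ the index $0$, and let $\Gamma$ and $\mathcal R$ denote the Christoffel symbols and the curvature tensor of $g$. At $z=0$,
$$\nabla_0\partial_0=k,\qquad \nabla_i\partial_0=-\langle k,\xi_i\rangle\sigma',\qquad \nabla_i\partial_j=0.$$
Hence, all Christoffel symbols are $O(\|k\|+\|z\|)$. Furthermore, the normal part of $\nabla_j\nabla_0\partial_0=\mathcal R(\xi_j,\sigma')\sigma'+\nabla_0\nabla_j\partial_0$ gives
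$$\Gamma^i_{00}=-(Qz)_i+O(\|k\|+\|z\|^2),\qquad Q_{ij}:=-\langle\mathcal R(\xi_j,\sigma')\sigma',\xi_i\rangle.$$
The matrix $Q(s)$ is bounded, and $Q\ge\frac13I$ by L3.

By C1 and C2, system (1) can be written as $\nabla_vv=\mathbf a$, with $\|\mathbf a\|\le C(\eta\|v\|^2+F+\|f\|)$. Consider a path $x(s)=\Psi(s,z(s))$ with $\|z\|,\|z'\|\le\rho\le\rho_0$. For small $\rho_0$ and $\eta$, we have $\frac12\le\|x'\|\le2$ and $\frac12I\le N\le2I$. Traverse the path with kinetic energy $\mathcal K(s)>0$, that is, with $v=\sqrt{2\mathcal K}\,x'/\|x'\|_N$. With $w:=(1,z')$, elimination of time from (1) gives
$$z''=-\Gamma^z(w,w)+z'\,\Gamma^0(w,w)+\dot s^{-2}(\mathbf a^z-z'\mathbf a^0)=:Qz+\mathcal E,\tag{7}$$
$$(\mathcal K+U)'=-x'^\top f(x,v).\tag{8}$$
Conversely, (7) says that the residual acceleration in (1) is parallel to $v$, and (8) says that it is $N$-orthogonal to $v$. Thus, (7)–(8) imply (1). The remainder $\mathcal E$ is continuous in $(s,z,z',\mathcal K)$, and
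$$\|\mathcal E\|\le C_1\Big(\rho^2+e^{-L/2}+\eta+\frac{F}{\mathcal K}+\frac{\|f\|}{\mathcal K}\Big).\tag{9}$$

*Step 2: a linear estimate.* Regard $\mathcal E$ as a given continuous function, and consider $z''=Qz+\mathcal E$ with $z(0)=z(S)=0$. At a positive maximum of $\|z\|^2$,
$$0\ge z^\top z''\ge\tfrac13\|z\|^2-\|z\|\,\|\mathcal E\|.$$
Hence, this problem has a unique solution, and $\|z\|_{C^0}\le3\|\mathcal E\|_{C^0}$. The equation then bounds $z''$, and Taylor's formula on unit intervals bounds $z'$. Therefore,
$$\|z\|_{C^2}\le C_2\|\mathcal E\|_{C^0},\tag{10}$$
uniformly in $S\ge1$.

Fix $\rho\le\rho_0$ with $5C_1C_2\rho\le1$. Then fix $L$, $\eta$ and $A\ge10L$ so that $e^{-L/2}$, $\eta$ and $2/A$ are at most $\rho^2$. Take $J_0$ so large that all the paths below lie in $\Omega_J$.

*Step 3: the kinetic energy regulates itself.* Let $\sigma$ consist of the stages $j=2J,\dots,J+1$. Stage $j$ is made of $n_L-1$ closed laps at $a_j$ followed by one descending lap, where $n_L$ is chosen below. Define
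$$\mathcal B:=\{z\in C^1([0,S],\mathbb R^{n-1}):\ \|z\|_{C^1}\le\rho,\ z(0)=z(S)=0\}.$$
For any $z\in\mathcal B$, solve the scalar equation (8) with $\mathcal K(0)=2AF$.

During stage $j$, set $E:=\mathcal K+U(x)-U(a_j)$. Since $\|x-a_j\|\le5L$, we have $|E-\mathcal K|\le AF/2$. Thus, while $E\ge AF$, we have $E/2\le\mathcal K\le3E/2$. For large $F$, Assumption 3 then gives
$$C_3^{-1}\underline d\,E^{\nu/2}\le-E'\le C_3\overline d\,E^{\nu/2},\tag{11}$$
with $C_3\ge1$. At each change of stage, $E$ jumps up by an amount in $[\vartheta F,F]$, by C2 and C3. Choose
$$n_L:=\Big\lfloor\frac{\vartheta F}{3LC_3\overline d\,(2AF)^{\nu/2}}\Big\rfloor,\qquad A_+:=2A\Big(\frac{6C_3^2\overline d}{\vartheta\underline d}\Big)^{2/\nu}.$$
Since $\nu<2$, we have $n_L\ge1$ for large $F$. In particular, $n_L$ is at least half the quotient that defines it.

By (11) and L1, a stage loses at most $\vartheta F$ of $E$ below the level $2AF$. By induction, every stage starts with $E\ge2AF$, and $E\ge AF$ throughout. On the other hand, a stage spent entirely above $A_+F$ loses at least
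$$Ln_LC_3^{-1}\underline d\,(A_+F)^{\nu/2}\ge F.$$
By induction, $E\le(A_++1)F$ throughout. Therefore, for every $z\in\mathcal B$, the solution of (8) exists on $[0,S]$ and satisfies
$$AF/2\le\mathcal K\le3A_+F.\tag{12}$$
In particular, $\|f\|/\mathcal K\le C\overline d\,\mathcal K^{\nu/2-1}\le\rho^2$ for large $F$.

*Step 4: a fixed point.* Given $z\in\mathcal B$, compute $\mathcal K$ from (8) and $\mathcal E$ from (7). Map $z$ to the solution of the linear problem of Step 2. By (9), (10) and (12), this solution has $C^2$-norm at most $5C_1C_2\rho^2\le\rho$. The map is continuous in $C^1$, because solutions of (8) depend continuously on $z$. It sends the closed convex set $\mathcal B$ into a compact subset of $\mathcal B$. By Schauder's theorem, it has a fixed point, which yields a solution of (1).

By (12), each of the $J$ stages lasts at least $cLn_L/\sqrt{A_+F}$. Substituting $n_L$ and $A_+$ gives (6). ∎

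### C. Proving the lower bound

**Theorem 2.** *Let $n\ge2$ and $\epsilon>0$.*

*(i) Let $M_0>0$ be constant and $\ell\ge1$. There is a smooth, uniformly positive definite $M$ with $\|M-M_0\|_{C^\ell}\le\epsilon$ such that*
$$0<\liminf_{R\to\infty}\frac{T(R)}{R^\gamma}\le\limsup_{R\to\infty}\frac{T(R)}{R^\gamma}<\infty\tag{13}$$
*for every $K\ge0$ and all $U,f$ that satisfy Assumptions 2 and 3. Furthermore, if $\nu=1$, $U=\frac12q^\top K_Iq$ and $\alpha=\lambda_{\min}(K_I)$, then*
$$\liminf_{R\to\infty}\frac{T(R)}R\ge c_K\,\frac{\underline d}{\overline d^{\,2}},\tag{14}$$
*where $c_K>0$ depends only on $M$ and $K$.*

*(ii) Let $M_0(q)>0$ be continuous, $2\pi$-periodic in each coordinate and independent of $q_1$, and let $\bar k>0$. There is a positive definite trigonometric polynomial $M$ with $\|M-M_0\|_{C^0}\le\epsilon$ such that (13) holds for every $0\le K\le\bar kI$ and all $U,f$ as in (i). The conclusion persists in a $C^1$-neighborhood of $M$.*

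The hypothesis on $M_0$ in (ii) holds for fixed-base serial arms with revolute joints, including the arm used in [8].

*Proof.* We may take $\epsilon$ so small that $M$ is uniformly positive definite. The upper bound is Theorem 1.

If $\nu\ge2$, the lower bound holds for every plant. Indeed, start at rest with $r=R$, so that $\|q(0)\|\ge\sqrt{\alpha/\beta}\,R$. Since $\dot{\mathcal K}\le\|v\|(\beta R-\underline d\|v\|^\nu)$, the speed stays below $CR^{1/\nu}$. Hence, $T(R)\ge cR^{1-1/\nu}$. From now on, $\nu<2$.

*One tube suffices.* Let $q=q_0+Bx$, with $B$ invertible, and let $\lambda>0$. Suppose that
$$\|\lambda^{-2}B^\top NB-g\|_{C^1}\le\eta\tag{15}$$
on a half-tube $\{x_1\ge\text{const},\ \|x_\perp\|\le1\}$, where derivatives are taken in $x$. In the coordinates $x$, and after division by $\lambda^2$, the system has the form (1) with potential $\tilde U(x)=\lambda^{-2}U(q_0+Bx)$. The constants $\underline d,\overline d$ are multiplied by factors that depend only on $\nu$, $\lambda$ and the singular values of $B$.

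For large $J$, Assumption 2 gives $\|\nabla\tilde U\|\le C\beta J$ on $\Omega_J$. It also gives $\tilde U(a_j)-\tilde U(a_{j-1})\ge\alpha J/C$ for $j>J$. Thus, Proposition 1 applies with $F=C\beta J$ and $\vartheta=\alpha/(C^2\beta)$. The resulting solution starts with $r\le C'J$ and ends with $r\ge1$. Hence, $T(C'J)\ge cJ^{(3-\nu)/2}$, and (13) follows because $T$ is nondecreasing. Since $q_0$ is arbitrary, the choice of the desired configuration plays no role.

In the setting of (14), suppose also that $b:=Be_1$ satisfies $\|K_Ib\|\le2\alpha\|b\|$. On the tube, $\nabla U=x_1K_Ib+O(1)$. Hence, for large $J$, we may replace $\beta$ by $\alpha$ above. Then $\vartheta$ and $C'$ depend only on $\lambda$ and the singular values of $B$, and (6) gives (14).

*Proof of (i).* Given $K_*\ge0$, put $P:=M_0+K_*$. Choose $\phi$ from Lemma 1 with $\|(e^{2\phi}-1)P\|_{C^0}\le\epsilon/3$. Let $B:=\lambda P^{-1/2}O$, with $O$ orthogonal, and suppose that on the tube
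$$M=M_0+\big(e^{2\phi(x)}-1\big)P.\tag{16}$$
Then
$$\lambda^{-2}B^\top(M+K)B=g+\lambda^{-2}B^\top(K-K_*)B.$$
Therefore, (15) holds, even with $\eta/2$, for all $K$ in the ball
$$\|K-K_*\|<\eta/(2\|P^{-1}\|).\tag{17}$$
This ball does not depend on $\lambda$, $O$ or $q_0$. By choosing $O$, we can give $b$ any direction.

Countably many balls (17) cover all $K\ge0$. To each of them, assign a dense sequence of directions, with all directions distinct. Enumerate the resulting pairs of a ball and a direction.

For the $i$th pair, multiply the perturbation in (16) by a smooth step function of $x_1$ with a fixed profile. Place the step so far out that the half-tube containing the perturbation misses the earlier half-tubes and the set $\|q\|\le i$. This is possible because the directions are distinct. Choose $\lambda$, depending only on the ball, so large that the derivatives in $q$ of orders $1,\dots,\ell$ have norm at most $\epsilon$.

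Let $M$ be $M_0$ plus the sum of these perturbations. Their supports are disjoint and locally finite, so $M$ is smooth and $\|M-M_0\|_{C^\ell}\le\epsilon$. For every $K$, condition (15) holds on half-tubes in a dense set of directions. One of these directions satisfies $\|K_Ib\|\le2\alpha\|b\|$. This proves (13) and (14).

*Proof of (ii).* First change $M_0$ by at most $\epsilon/3$, so that it is smooth, periodic, and constant on a cylinder around the $q_1$-axis. Use this constant in place of $M_0$ in (16).

Finitely many balls (17) cover $0\le K\le\bar kI$. For each one, choose $\lambda$ and $O$ so that $Be_1=(2\pi/i)e_1$, with $i$ a large integer. The tubes are then thin, and we can choose the points $q_0$ so that they are disjoint and lie in the cylinder. Impose (16) on these entire tubes and on their periodic translates.

The resulting matrix is smooth and periodic, and it satisfies (15) with $\eta/2$. Thus, (15) holds for all matrices in a $C^1$-neighborhood of it. Such a neighborhood contains a trigonometric polynomial within $\epsilon$ of the original $M_0$. ∎

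### D. Discussion

For $\nu=1$, the closed loops of Theorem 2 meet the hypotheses of [8, Prop. 2] and [9, Thm. 1]. Their potential is strongly convex and radially unbounded, their inertia is bounded, and their damping is positive definite. Nevertheless, they are not GES.

The proofs in [8], [9] choose the weight of the cross term so that a Schur complement is positive definite. The off-diagonal block in that argument contains Coriolis terms, which grow linearly with the momentum. Hence, a suitable weight exists on each bounded set, but not uniformly. The local statements are not affected.

**Remark 1.** The restriction $n\ge2$ is necessary. If $n=\nu=1$, the coordinate $\xi:=\int_0^q\sqrt N$ satisfies $\ddot\xi=-(U'+f)/\sqrt N$, and $\xi U'/\sqrt N\ge c\xi^2$. Then $H+\varepsilon\xi\dot\xi$, with small $\varepsilon>0$, proves GES.

## IV. A tuning guideline

Consider a fully actuated plant with $G=I$, compensated gravity and no natural damping. Then $U=\frac12q^\top K_Iq$, and we take $\alpha=\lambda_{\min}(K_I)$. Combining (3) and (14), we get the following result.

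**Corollary 1.** *For the plant of Theorem 2(i), with $K_P=k_PI>0$ and any $K_I>0$, $K_D\ge0$,*
$$\frac{c_{K_D}}{k_P}\le\liminf_{R\to\infty}\frac{T(R)}R\le\limsup_{R\to\infty}\frac{T(R)}R\le\frac{\mu}{k_P}.$$

The next proposition shows that the constant on the right is optimal over the class. Here, the plant may depend on the gains. The construction balances the spring against an inertia ripple, as does the circular orbit in [10].

**Proposition 2.** *Let $n\ge2$, $U=\frac12k_I\|q\|^2$, $\alpha=k_I$ and $f=k_Pv$. Given $m_0,\mu,\epsilon>0$ and $v_0>k_P/\mu$, there is a smooth $N$ that satisfies Assumption 1 with this $\mu$, for which $\|N-m_0I\|_{C^0}\le\epsilon$ and $\liminf_{R\to\infty}T(R)/R\ge1/v_0$.*

*Proof.* In the $(q_1,q_2)$-plane, consider the spiral motion with large polar radius $\varrho$ defined by
$$\dot\varrho=-v_0,\qquad \|v\|^2=\frac{k_Iv_0}{k_P}\Big(\varrho+\frac{m_0v_0}{2k_P}\Big).$$
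It satisfies $\frac d{dt}\big(\frac12m_0\|v\|^2+U\big)=-k_P\|v\|^2$. Hence, $h:=m_0\dot v+k_Iq+k_Pv$ is normal to the spiral. Moreover, $\dot v$ is bounded, so $\|h\|/\|v\|^2\to k_P/v_0<\mu$ as $\varrho\to\infty$.

The curvature of the spiral tends to zero, and consecutive turns are at a distance of order $\sqrt\varrho$. Thus, for large $\varrho$, the arclength $s$ and the signed distance $\zeta\in(-1,1)$ are coordinates around it. Let $b(s)$ be the normal component of $2h/\|v\|^2$, cut off smoothly at a large inner radius. Then $\sup|b|<2\mu$ and $b'$ is bounded.

Choose a smooth $\xi$ supported in $(-1,1)$, with $\xi(0)=0$, $\xi'(0)=1$, $|\xi'|\le1$ and $\sup|\xi|$ small. Set $\varphi:=b(s)\xi(\zeta)$, extended by zero and independent of $q_3,\dots,q_n$, and let $N:=(m_0+\varphi)I$. Then $|\varphi|\le\min\{\epsilon,m_0/2\}$ and $\|\nabla\varphi\|\le2\mu$.

On the outer part of the spiral, $N=m_0I$ and $\Pi=\frac12\|v\|^2\nabla\varphi=h$. Therefore, this motion solves (1). Along it, $r=\varrho+O(1)$, so $T(R)\ge R/v_0-O(1)$. ∎

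These results concern fixed gains and $R\to\infty$. In that regime, they give the following guideline for the plant of Theorem 2(i).

- $K_P$: for $K_P=k_PI$, the slope of the settling time is proportional to $1/k_P$, up to constant factors. The Coriolis forces can support the spring, and the error then falls only as fast as the damper removes energy.
- $K_I$: it appears in neither bound of Corollary 1. In contrast with the guideline of [8], stiffening the spring cannot reduce the slope below $c_{K_D}/k_P$.
- $K_D$: it may change the slope, but not the linear order.
- Nonlinear damping: adding $-k\|y\|^{\nu-1}y$ to the control, with $k>0$, gives the exact order $R^\gamma$. By (2), the unique best choice is $\nu=2$, with order $\sqrt R$. No such law is GES.

## V. Example: a planar vehicle

The inertia matrices above were designed for the purpose, and the slow trajectories are special. In this section, we show that linear settling also occurs in a standard model, from an open set of initial conditions. The mechanism is a capture at resonance, akin to the Sommerfeld effect in asymmetric rotors [16].

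Consider a planar rigid body with direction-dependent mass, as in marine craft [17]. Its configuration is $(q_1,q_2,\theta)\in\mathbb R^3$, and
$$M=\operatorname{diag}\big(I_2+5\,\hat n\hat n^\top,\ 5\big),\qquad \hat n:=(\cos\theta,\sin\theta)^\top.$$
Let $G=I_3$, $\mathbb U=0$ and $\mathbb D=0$, and select
$$K_P=\operatorname{diag}(2,2,5h),\qquad K_I=\operatorname{diag}(5,5,k),\qquad K_D=0.$$

**Proposition 3.** *For all $h\ge1$, $k>0$ and $\delta>0$, there is $\theta_0>0$ with the following property. For each $\theta(0)<-\theta_0$, there is a nonempty open set of values of the other five states, of size $O(|\theta(0)|^{1/2})$, from which $|\dot\theta-1|\le\delta$ until $\theta=-\theta_0$.*

*Proof.* Let $\omega:=\dot\theta$ and $\varepsilon:=(10/(k|\theta|))^{1/2}$. Let $X,V\in\mathbb R^2$ be the position and velocity in body axes, multiplied by $\varepsilon$. For bounded $(X,V,\omega)$, we have $\dot\varepsilon=O(\varepsilon^3)$. Up to terms $O(\varepsilon^2)$,
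$$\dot X_1=V_1+\omega X_2,\qquad 6\dot V_1=-5X_1-2V_1+\omega V_2,$$
$$\dot X_2=V_2-\omega X_1,\qquad \dot V_2=-5X_2-2V_2-6\omega V_1.$$
The heading equation is exactly
$$\dot\omega=\xi/\varepsilon-h\omega,\qquad \xi:=(2+V_1V_2)/\varepsilon.$$
The first four right-hand sides vanish at $X=(-1,-2)$, $V=(2,-1)$, $\omega=1$.

Put $z:=(X_1,X_2,V_1)$ and $z_*:=(-1,-2,2)$, and work near $(z,\omega,\xi,\varepsilon)=(z_*,1,0,0)$. Substitute $V_2=(\varepsilon\xi-2)/V_1$. Let $\omega_0(z)$ be the value of $\omega$ for which $\frac d{dt}(V_1V_2)$ vanishes at $\varepsilon=0$, and set $w:=\omega-\omega_0(z)$. Then
$$\dot z=Z_0(z)+wZ_1(z)+O(\varepsilon),\qquad \dot\xi=-a(z)w/\varepsilon-d_2\xi+O(\varepsilon).$$
Here $a=6V_1^2-2/(3V_1^2)$, the functions $Z_0,Z_1,\omega_0$ are smooth, and $d_2$ is continuous in all variables. At the base point, $Z_0=0$, $\omega_0=1$, and
$$a=\tfrac{143}6,\qquad d_2=\tfrac{25}{12},\qquad Z_1=(-2,1,-\tfrac16)^\top,\qquad \nabla\omega_0=\tfrac1{286}(10,-120,-165)^\top.$$
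The Jacobian of $Z_0$ at $z_*$ is
$$\begin{bmatrix}0&1&1\\-1&0&1/2\\-5/6&0&-1/4\end{bmatrix}+Z_1\nabla\omega_0^\top.$$
Its characteristic polynomial is proportional to $143s^3+92s^2+528s+152$. This polynomial is Hurwitz, since $92\cdot528>143\cdot152$.

Define $\hat\xi:=\xi-\varepsilon(h\omega_0+\nabla\omega_0^\top Z_0)$ and $d_1:=h+\nabla\omega_0^\top Z_1$. Then
$$\dot w=\hat\xi/\varepsilon-d_1w+O(\varepsilon),\qquad \dot{\hat\xi}=-aw/\varepsilon-d_2\hat\xi+O(\varepsilon),$$
and $d_1(z_*)=h-225/572>0.6$.

For $E:=aw^2+\hat\xi^2$, the terms in $1/\varepsilon$ cancel in $\dot E$. Since $\dot a$ is small near the base point, we get $\dot E\le-E+C\varepsilon^2$ there. A quadratic Lyapunov function $Y_0(z-z_*)$ for the Jacobian above satisfies $\dot Y_0\le-cY_0+C(E+\varepsilon^2)$. Hence, for a large constant $C'$, the function $Y:=Y_0+C'E$ satisfies
$$\dot Y\le-cY+C\varepsilon^2.$$
Choose a small open sublevel set of $Y$ on which $|\omega-1|\le\delta$. Solutions cannot leave it while $\varepsilon$ is below a constant, that is, while $\theta<-\theta_0$. ∎

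Thus, for these translational gains, the heading error unwinds at nearly unit speed however stiff the heading spring is.

## VI. Concluding remarks

We have determined the worst-case settling time of PID-PBC under Assumptions 1–3. With two or more degrees of freedom, it can be linear in the initial error for every tuning, even when the inertia is nearly constant. Over the class, the optimal slope is the Coriolis bound divided by the damping. Power-law damping improves the order at best to $\sqrt R$.

Our results concern large errors in $\mathbb R^n$, so angles are unwrapped as in [8]. We have not shown that the unperturbed inertia of a rigid serial arm yields linear settling. We also leave open whether one smooth periodic inertia matrix can do so for all derivative gains at once.
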